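# A Second-Moment Proof of the Lower Bounds for Locally Private Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Xu proved that 1-sparse linear regression in dimension $p$ has squared error $\Omega(\min\{1,\frac{p\log p}{n\epsilon^2}\})$ under non-interactive Local Differential Privacy (LDP). The earlier proofs of this rate that we know reduce estimation to a multiple testing problem, bound a mutual information, and apply Fano's inequality. We give a proof with none of these steps. It applies the Cauchy–Schwarz inequality to each coordinate of the estimator and adds up the results. The proof is self-contained and gives the explicit bound $\frac14\min\{1,\frac{p\log p}{n(e^\epsilon-1)^2}\}$ for all $n$, $p$ and $\epsilon$. The likelihood formula behind it also yields short proofs of their three lower bounds for sequentially interactive mechanisms.**

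***Index Terms*—Sparse linear regression, local differential privacy, minimax lower bounds, constrained risk inequality.**

## I. Introduction

Sparsity is what makes linear regression possible when there are more features than samples. If only one of $p$ coefficients is non-zero, a sample size logarithmic in $p$ is enough to estimate the coefficient vector.

This advantage can disappear when the data are sensitive. In the local model of differential privacy [2], [3], every user randomizes his or her record before the server sees it. The main result of Wang and Xu [1] is that the error of sparse regression then grows at least linearly in $p$, even for a 1-sparse vector. Their proof calls on two general tools: a private Fano inequality [4] for non-interactive mechanisms, and a private generalized Le Cam inequality [5] for interactive ones.

In this paper, we show that a direct computation suffices. Our contributions are the following.

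- We prove the non-interactive bound $\Omega(\min\{1,\frac{p\log p}{n\epsilon^2}\})$ of [1, Theorem 1], for the same distributions, mechanisms and loss. Once the likelihood is written down, the proof needs only the inequalities of Bessel and Cauchy–Schwarz and the convexity of the exponential. The whole argument is Lemma 1 and the three displays that follow its proof.
- We derive the sequentially interactive bounds of [1, Theorems 2–4] from the same lemma. The identity $(1+a)(1-a)=1-a^2$ takes the place of the usual chain rule for a divergence.
- We show that both arguments extend at little cost, the first to $s$-sparse vectors and the second to fully interactive protocols.

The algorithms and the label-privacy results of [1] are not considered here.

## II. Related Work

In the non-interactive model, the rate $\frac{p\log p}{n\epsilon^2}$ goes back to Duchi, Jordan and Wainwright [4], who obtained it for 1-sparse mean estimation from a variational bound on mutual information. Reference [1] carried their method over to regression, and we use its hard distributions.

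The simplest earlier argument we know is Ullman's [6]. It is stated for private selection and transfers to regression. It bounds the mutual information between a random hypothesis and one message by a Fourier weight, controls that weight by Parseval's identity, sums the information over the users, and applies Fano's inequality. A reduction from estimation to testing then gives the risk bound. We keep the Parseval step and replace all the others by one second-moment estimate. For larger sparsity, [7] and [8] also rely on mutual information and Fano's inequality.

For interactive mechanisms, lower bounds have been obtained from the generalized Le Cam method [5], from communication complexity [9], [10], from an Assouad-type framework [11], and from the van Trees inequality [12]. Sparse regression in the shuffle model was recently studied in [13].

The individual inequalities we use are known. The bound (7) below is the Parseval step of [6], and also a case of the Fisher information bound in [12, Proposition 2]. The Cauchy–Schwarz step (9) is the idea behind the constrained risk inequality of Brown and Low [14]; see also [15]. They used it to show that unusually small risk at one point costs a logarithmic factor elsewhere, and [5] studies such superefficiency under local privacy. The comparison of the two affinities in (11) is due to Le Cam; see [16, Chapter 2]. What we add is the observation that a sparse estimator is automatically superefficient in a typical coordinate, and that this alone accounts for the factor $\log p$. All of these steps are proved below.

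## III. Preliminaries

### A. Local Differential Privacy

There are $n$ users, and user $i$ holds a record $u_i$. In a **sequentially interactive** mechanism, the users speak in order, and user $i$ draws a message $Z_i$ from a Markov kernel $Q_i(\cdot\mid u_i,Z_{1:i-1})$. The mechanism is **non-interactive** if no kernel depends on the earlier messages. The message spaces are arbitrary measurable spaces.

*Definition 1:* A mechanism is $\epsilon$-LDP if
$$Q_i(A\mid u,h)\le e^\epsilon Q_i(A\mid u',h)$$
for all $i$, records $u,u'$, histories $h$ and events $A$.

For $\lambda>1$, let $D_\lambda(P\|P')=\frac1{\lambda-1}\log\int(\frac{dP}{dP'})^\lambda dP'$, taken to be infinite if $P\not\ll P'$.

*Definition 2:* A mechanism satisfies $(\lambda,\eta)$ local Rényi privacy (LRDP) if $D_\lambda(Q_i(\cdot\mid u,h)\|Q_i(\cdot\mid u',h))\le\eta$ for all $i,u,u',h$. It satisfies $(\kappa,\rho)$ local zero-concentrated privacy (LzCDP) if it is $(\lambda,\kappa+\rho\lambda)$-LRDP for every $\lambda>1$.

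### B. Private Minimax Risk

Suppose the records are i.i.d. from a distribution $P\in\mathcal P$ with parameter $\theta(P)\in\mathbb R^p$. For a loss $\ell$, consider
$$\inf_{Q}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \mathbb E\,\ell\big(\hat\theta(Z_1,\dots,Z_n),\theta(P)\big).$$
We denote this quantity by $\mathcal M_n^{\rm Nint}(\mathcal P,\ell,\epsilon)$ when $Q$ ranges over non-interactive $\epsilon$-LDP mechanisms, and by $\mathcal M_n^{\rm Int}(\mathcal P,\ell,\epsilon)$ when it ranges over sequentially interactive ones.

Except in Theorem 4, we write
$$\alpha=e^\epsilon-1 .$$
In the range $\epsilon\in(0,\frac12]$ considered in [1], we have $\alpha^2\le2\epsilon^2$. Logarithms are natural.

## IV. Problem Set-Up

A record is a pair $u=(x,y)$. As in [1], the class $\mathcal P_{s,p,C}$ consists of the distributions under which $x$ is uniform on $\{\pm1\}^p$ and
$$y=\langle\theta,x\rangle+\sigma,\qquad \mathbb E[\sigma\mid x]=0,\quad|\sigma|\le C,\quad\|\theta\|_2\le1,\quad\|\theta\|_0\le s .$$

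We only need binary responses. For $\|\theta\|_1\le1$, define
$$P_\theta(x,y)=2^{-(p+1)}\big(1+\langle\theta,yx\rangle\big),\qquad(x,y)\in\{\pm1\}^{p+1}.\tag{1}$$
Under $P_\theta$, the vector $x$ is uniform, $\mathbb E[y\mid x]=\langle\theta,x\rangle$, and $|y-\langle\theta,x\rangle|\le2$. Hence $P_\theta\in\mathcal P_{s,p,2}$ whenever $\theta$ is $s$-sparse.

Once a mechanism is fixed, $\mathbb P_\theta$ denotes the law of the messages when the records are i.i.d. from $P_\theta$, and $\mathbb E_\theta$ is the corresponding expectation. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$.

## V. Lower Bounds for Private Records

### A. The Non-Interactive Model

We begin with the intuition. Suppose an estimator has risk at most $r^2$. At $\theta=0$ this risk is shared among $p$ coordinates, so a typical coordinate $\hat\theta_j$ has second moment at most about $r^2/p$. At $\theta=2re_j$, the same coordinate has mean at least $r$. Such a change requires a likelihood ratio whose second moment is at least about $p$. For a typical $j$, privacy keeps that second moment below about $\exp(4r^2n\alpha^2/p)$. Comparing the two gives the main theorem.

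*Theorem 1:* For all $n,p\ge1$ and $\epsilon>0$,
$$\mathcal M_n^{\rm Nint}(\mathcal P_{1,p,2},\|\cdot\|_2^2,\epsilon)\ge\frac14\min\Big\{1,\frac{p\log p}{n\alpha^2}\Big\}.\tag{2}$$

For $\epsilon\le\frac12$ the right side is at least $\frac18\min\{1,\frac{p\log p}{n\epsilon^2}\}$, which is [1, Theorem 1].

### B. The Sequentially Interactive Model

With interaction the messages are dependent, and the second moment of the likelihood ratio no longer factors. We multiply the likelihood ratios at $\theta$ and $-\theta$ instead. The linear terms then cancel before any expectation is taken, so independence is not needed. The next three results imply Theorems 2, 3 and 4 of [1], respectively.

*Theorem 2:* For all $n,p\ge1$ and $\epsilon>0$,
$$\mathcal M_n^{\rm Int}(\mathcal P_{1,p,2},\|\cdot\|_2^2,\epsilon)\ge\frac1{64}\min\Big\{1,\frac{p}{n\alpha^2}\Big\}.\tag{3}$$

The same proof applies when only the sum of the coefficients is wanted.

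*Theorem 3:* Let $\ell(\theta,\theta')=|\mathbf 1^T(\theta-\theta')|$. For all $n,p\ge1$ and $\epsilon>0$,
$$\mathcal M_n^{\rm Int}(\mathcal P_{1,p,2},\ell,\epsilon)\ge\frac18\min\Big\{1,\sqrt{\frac{p}{n\alpha^2}}\Big\}.\tag{4}$$

Privacy enters these proofs only through a second moment, so weaker notions of privacy are enough.

*Theorem 4:* For every $\alpha>0$, the bounds (2)–(4) hold with $(2,\log(1+\alpha^2))$-LRDP in place of $\epsilon$-LDP. In particular, they hold under $(\kappa,\rho)$-LzCDP with $\alpha^2=e^{\kappa+2\rho}-1$.

## VI. Extension to Other Settings

Nothing in Section V depends on this section.

### A. General Sparsity

The proof of Theorem 1 can be started from an $(s-1)$-sparse vector instead of the origin. This recovers, for squared loss, the rate of Zhu et al. [8].

*Theorem 5:* For $1\le s\le p/2$ and $\epsilon>0$,
$$\mathcal M_n^{\rm Nint}(\mathcal P_{s,p,2},\|\cdot\|_2^2,\epsilon)\ge\frac1{72}\min\Big\{\frac1s,\ \frac{sp}{n\alpha^2}\log\frac{p-s+1}{s}\Big\}.\tag{5}$$

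### B. Full Interaction

Consider a protocol with finitely many rounds, in which users may speak repeatedly. In each round, the earlier messages determine a speaker. The speaker draws a message from a countable set, with a law that depends on his or her record and on the earlier messages. The protocol is $\epsilon$-LDP if changing one record multiplies the probability of any transcript by at most $e^\epsilon$.

*Corollary 1:* The bounds (3) and (4) hold for these protocols.

For comparable results on sparse Gaussian means, see [9].

## VII. Conclusion

We derived the lower bounds of [1] for fully private records from one product formula for the likelihood ratio. Squaring the formula gives the non-interactive rate, including its logarithm. Multiplying it by its value at the opposite parameter gives the interactive rate. Neither argument uses entropy or mutual information.

## Appendix

### A. Technical Lemma

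*Lemma 1:* For every sequentially interactive $\epsilon$-LDP mechanism, there are functions $m_i=m_i(Z_{1:i})\in[-1,1]^p$ with $\mathbb E_0m_i=0$ such that
$$L_\theta:=\frac{d\mathbb P_\theta}{d\mathbb P_0}=\prod_{i=1}^n\big(1+\langle\theta,m_i\rangle\big)\qquad\text{for }\|\theta\|_1\le1,\tag{6}$$
and the numbers $I_j:=\sum_{i=1}^n\mathbb E_0m_{ij}^2$ satisfy
$$I_1+\dots+I_p\le n\alpha^2.\tag{7}$$
If the mechanism is non-interactive, then $m_i$ depends only on $Z_i$.

*Proof:* Write $\operatorname{avg}_u$ for the uniform average over $u=(x,y)\in\{\pm1\}^{p+1}$. Let $\nu_i$ be the law of $Z_{1:i}$ when $\theta=0$, and let $\nu_i^u$ be this law conditioned on $u_i=u$. Since $\nu_i=\operatorname{avg}_u\nu_i^u$, the densities $f_i^u=d\nu_i^u/d\nu_i\ge0$ exist, and $\operatorname{avg}_uf_i^u=1=\mathbb E_0f_i^u$. Put
$$m_i=\operatorname{avg}_u\big[yx\,f_i^u\big]=\operatorname{avg}_u\big[yx\,(f_i^u-1)\big].$$
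Then $m_i\in[-1,1]^p$ and $\mathbb E_0m_i=0$. Without interaction, $\nu_i^u=\nu_{i-1}\otimes Q_i(\cdot\mid u)$, so $f_i^u$ and $m_i$ can be taken to depend only on $Z_i$.

We prove (6) by induction. Suppose that under $\theta$ the messages $Z_{1:i-1}$ have law $\Lambda\,d\nu_{i-1}$. They are independent of $u_i$, so given $u_i=u$ the law of $Z_{1:i}$ is $\Lambda\,d\nu_i^u=\Lambda f_i^u\,d\nu_i$. Summing with the weights (1) gives $\Lambda\,(1+\langle\theta,m_i\rangle)\,d\nu_i$, as required.

For (7), privacy gives $\nu_i^u\le e^\epsilon\nu_i^{u'}$ for all $u,u'$. Hence $e^{-\epsilon}\le f_i^u\le e^\epsilon$ almost surely. The $p$ functions $u\mapsto yx_j$ are orthonormal for $\operatorname{avg}_u$, so Bessel's inequality gives
$$\|m_i\|_2^2\le\operatorname{avg}_u(f_i^u-1)^2\le\alpha^2 .$$
Take expectations and sum over $i$. □

### B. Proofs in Section V

*Proof of Theorem 1:* Let $0<r\le\frac12$, and suppose that a non-interactive mechanism and an estimator $\hat\theta$ have risk at most $r^2$ on $\mathcal P_{1,p,2}$. It suffices to show that $4r^2n\alpha^2\ge p\log p$.

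Fix $j$ and let $\theta=2re_j$. Under $\mathbb P_0$ the $m_i$ are independent and centered, so
$$\mathbb E_0L_\theta^2=\prod_{i=1}^n\big(1+4r^2\,\mathbb E_0m_{ij}^2\big)\le e^{4r^2I_j}.\tag{8}$$
The risk bound at $\theta$ gives $|\mathbb E_\theta\hat\theta_j-2r|\le r$, so $\mathbb E_\theta\hat\theta_j\ge r$. By Cauchy–Schwarz,
$$r^2\le\big(\mathbb E_0[L_\theta\hat\theta_j]\big)^2\le e^{4r^2I_j}\,\mathbb E_0\hat\theta_j^2.\tag{9}$$
Now use the risk bound at $0$, then (9), and then convexity together with (7):
$$r^2\ \ge\ \sum_{j=1}^p\mathbb E_0\hat\theta_j^2\ \ge\ r^2\sum_{j=1}^pe^{-4r^2I_j}\ \ge\ r^2\,p\,e^{-4r^2n\alpha^2/p}.\tag{10}$$
Cancel $r^2$ and take logarithms. □

*Remark 1:* The argument also covers selection, the form of the problem studied in [6]. Suppose a rule $\hat J$ satisfies $\mathbb P_{te_j}(\hat J=j)\ge\gamma$ for every $j$, where $0<t\le1$. Using the indicator of $\{\hat J=j\}$ in place of $\hat\theta_j$ gives $1\ge\gamma^2p\,e^{-t^2n\alpha^2/p}$.

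*Proof of Theorems 2 and 3:* Fix a mechanism. By (7), there is a $j$ with $I_j\le n\alpha^2/p$. Let $0<r\le\frac14$, $t=4r$ and $\theta=te_j$.

For Theorem 2, suppose $\hat\theta$ has risk at most $r^2$ and put $T=\hat\theta_j$. For Theorem 3, suppose it has risk at most $r$ and put $T=\mathbf 1^T\hat\theta$. In both cases $\mathbb E_\theta|T-t|\le r$ and $\mathbb E_{-\theta}|T+t|\le r$, and it suffices to show that $64r^2n\alpha^2\ge p$.

Let $a=L_\theta$ and $b=L_{-\theta}$. Since $2t\min(a,b)\le a|T-t|+b|T+t|$, we have $\mathbb E_0\min(a,b)\le\frac14$. Also $\mathbb E_0\max(a,b)\le\mathbb E_0(a+b)=2$. By Cauchy–Schwarz,
$$\mathbb E_0\sqrt{ab}\le\sqrt{\mathbb E_0\min(a,b)\cdot\mathbb E_0\max(a,b)}\le\tfrac34.\tag{11}$$
On the other hand, (6) writes $ab$ as a product of numbers in $[0,1]$, so
$$\sqrt{ab}\ \ge\ ab=\prod_{i=1}^n(1-t^2m_{ij}^2)\ \ge\ 1-t^2\sum_{i=1}^nm_{ij}^2 .$$
Taking expectations and comparing with (11) gives $\frac14\le t^2I_j\le16r^2n\alpha^2/p$. □

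*Proof of Theorem 4:* Privacy was used only in the last step of Lemma 1, where it is enough to have $\mathbb E_0(f_i^u-1)^2\le\alpha^2$.

Let $g=f_i^u$, so that $0\le g\le2^{p+1}$. For every history $h$ and record $u'$, Cauchy–Schwarz and Definition 2 give
$$\Big(\int g(h,z)\,Q_i(dz\mid u,h)\Big)^2\le(1+\alpha^2)\int g(h,z)^2\,Q_i(dz\mid u',h).$$
Average over $h\sim\nu_{i-1}$ and uniform $u'$, and apply Jensen's inequality on the left. Since $\int g\,d\nu_i^u=\mathbb E_0g^2$, we get $(\mathbb E_0g^2)^2\le(1+\alpha^2)\,\mathbb E_0g^2$. Therefore $\mathbb E_0(g-1)^2=\mathbb E_0g^2-1\le\alpha^2$. The claim for LzCDP follows by taking $\lambda=2$ in Definition 2. □

### C. Proofs in Section VI

*Proof of Theorem 5:* Let $q=p-s+1$, and suppose the risk is at most $r^2$, where $0<r^2\le\frac1{48s}$. Define $t>0$ by $t^2=12r^2/s$, so that $st\le\frac12$.

Choose uniformly a pair $(S,j)$ with $S\subset\{1,\dots,p\}$, $|S|=s-1$ and $j\notin S$. Let $\theta=t\sum_{k\in S}e_k$ and $\theta'=\theta+te_j$. Given $S$, the index $j$ is uniform on $q$ values. Given $S\cup\{j\}$, it is uniform on $s$ values. Unconditionally, it is uniform on $p$ values. Hence each of the non-negative quantities
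$$\frac q{r^2}\,\mathbb E_\theta\hat\theta_j^2,\qquad\frac s{r^2}\,\mathbb E_{\theta'}(\hat\theta_j-t)^2,\qquad\frac{p}{n\alpha^2}\,I_j$$
has mean at most $1$. Fix a pair for which their sum is at most $3$. Then $\mathbb E_{\theta'}(\hat\theta_j-t)^2\le t^2/4$, so $\mathbb E_{\theta'}\hat\theta_j\ge t/2$.

Put $a_i=1+\langle\theta,m_i\rangle\ge\frac12$. By independence,
$$\mathbb E_\theta\Big(\frac{L_{\theta'}}{L_\theta}\Big)^2=\prod_i\mathbb E_0\frac{(a_i+tm_{ij})^2}{a_i}=\prod_i\Big(1+t^2\,\mathbb E_0\frac{m_{ij}^2}{a_i}\Big)\le e^{2t^2I_j}.$$
As in (9), Cauchy–Schwarz now gives
$$\frac{3r^2}s=\frac{t^2}4\le e^{2t^2I_j}\,\mathbb E_\theta\hat\theta_j^2\le\frac{3r^2}q\exp\Big(\frac{72r^2n\alpha^2}{sp}\Big).$$
Thus $72r^2n\alpha^2\ge sp\log(q/s)$, which proves (5). □

*Proof of Corollary 1:* We use the standard factorization of transcript probabilities, as in [10], [12]. Grouping the rounds by speaker writes the probability of a transcript $z$, given the records, as $\prod_iq_i(z,u_i)$ with $q_i\ge0$.

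Transcripts with $\mathbb P_0(z)=0$ have probability zero under every $\mathbb P_\theta$. For the others, set $f_i^u=q_i(z,u)/\operatorname{avg}_{u'}q_i(z,u')$ and $m_i=\operatorname{avg}_u[yx\,f_i^u]\in[-1,1]^p$. Summing over the independent records gives (6).

Fix the records of all users other than $i$ at values for which their factors are positive. Privacy then gives $q_i(z,u)\le e^\epsilon q_i(z,u')$, so $|f_i^u-1|\le\alpha$, and Bessel's inequality gives (7). The proof of Theorems 2 and 3 uses nothing else about the mechanism. □
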